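# Optimal Factors in Average Cost Error Bounds for Approximate Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a finite unichain Markov decision problem, Veatch bounded the average cost error of a smoothed approximate linear program (LP) by $2(1+\beta)$ times a weighted best fit error, where $\beta$ is the growth rate of the weight function. That LP is given the optimal stationary distribution but not the weight function. We show that for every $\beta>1$ the best possible factor is exactly $\min_{k\ge1}(1+\beta^k)/k$. An LP with $k$ steps of lookahead attains it. The lower bound covers all algorithms that receive the data of Veatch's LP and make polynomially many simulator calls. The number of calls may depend on the mixing time and the dimension of the basis, but not on the number of states. If the optimal stationary distribution is withheld, these algorithms attain no finite factor for any $\beta>1$. Their best factor in the max-norm is then 1, or 2 if the estimate must be a lower bound.

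## 1 Introduction

Approximate linear programming (ALP) treats a large Markov decision problem (MDP) by restricting the unknown function in Bellman's inequalities to the span of a few basis functions. Its guarantees compare the error of the LP with the error of the best fit from that span. The factor between the two measures how much accuracy is lost by not knowing the best fit.

For discounted problems, such guarantees are due to de Farias and Van Roy [2] and Desai et al. [4]. Veatch [11] carried them over to the optimal average cost $\lambda^*$. With $h^*$ the optimal differential cost and $\Phi$ the basis, his Theorems 1 and 2 state that

$$\lambda^*-\lambda_A^*\le 2\min_r\|h^*-\Phi r\|_\infty, \tag{1}$$

$$|\lambda^*-\lambda_L^*|\le 2(1+\beta(\psi))\,(\pi^*\psi)\min_r\|h^*-\Phi r\|_{\infty,1/\psi}. \tag{2}$$

Here $\lambda_A^*\le\lambda^*$ comes from the ordinary ALP, and $\lambda_L^*$ from a smoothed ALP that uses the optimal stationary distribution $\pi^*$. The number $\beta(\psi)$ is the largest expected one-step growth factor of the weight function $\psi$. The smoothed ALP does not take $\psi$ as input, so (2) holds for all $\psi$ at once.

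We determine how far (1) and (2) can be improved, whether by better analysis or by a different algorithm. An algorithm may read the cost, the basis values and the expected next basis values at every state and action. It may compute without limit. It may also simulate a number of transitions that is polynomial in the mixing time and the other size parameters of Section 2, which exclude the number of states. Allowing an inverse polynomial additive error, the answers are as follows.

| $\pi^*$ given | Best fit error | Factor in [11] | Best factor |
|---|---|---|---|
| yes | weighted, growth rate $\beta>1$, $\psi$ not given | $2(1+\beta)$ | $C(\beta)=\min_{k\ge1}\frac{1+\beta^k}{k}$ |
| no | weighted, growth rate $\beta>1$, even with $\psi$ given | none | no finite factor |
| no | max-norm | 2 | 1 |
| no | max-norm, estimate a lower bound | 2 | 2 |

The first row is the main result. For $\beta\ge1+\sqrt2$, bound (2) can be halved, and no polynomial amount of simulation improves it further. As $\beta\downarrow1$, the best factor is about $3.59(\beta-1)$, while the factor in (2) tends to 4. The lower bound comes from two MDPs with the same costs, the same $h^*$ and the same uniform $\pi^*$, whose optimal average costs differ by one. The pair also shows that these algorithms have no policy performance bound of the form (2).

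ALP goes back to Schweitzer and Seidmann [10]. Our upper bound combines the smoothing of [4] with multistep constraints, which Petrik and Zilberstein [8] used to tighten the ALP. It is implemented with the sparse sampling of Kearns et al. [7]. Optimal approximation factors were studied for off-policy evaluation by Amortila et al. [1]. Our examples borrow devices from the lower bounds in [5], [6] and [12], as described in Section 6.

Section 2 defines the class of algorithms. Section 3 gives the lookahead LP and Section 4 the matching lower bound. Section 5 treats algorithms that are not given $\pi^*$, and Section 6 compares the results with earlier work. Two probabilistic lemmas are proved in the Appendix.

## 2 Average cost MDPs and estimators

An MDP has finitely many states $x$ and actions $a$, costs $g(x,a)\ge0$, and transition probabilities $p_a(x,x')$. Every stationary policy $u$ is assumed to be unichain, with average cost $\lambda_u$. Write

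$$(P_ah)(x)=\sum_{x'}p_a(x,x')h(x'),\qquad (Th)(x)=\min_a\,[g(x,a)+(P_ah)(x)].$$

Let $h^*$ solve $Th^*=h^*+\lambda^*\mathbf 1$. Let $\pi^*$ be the stationary distribution of an optimal policy $u^*$, written as a row vector. The mixing time is

$$z=\sup_{u,x,t}\Big|E_{x,u}\sum_{s=0}^{t-1}\big(g(x_s,u(x_s))-\lambda_u\big)\Big|.$$

It dominates the mixing times in [11] for all policies and initial distributions.

All our examples have *restarts*, at which the next state is drawn from a fixed distribution. Suppose that costs are at most $G$ and that the expected time to a restart is at most $t_0$, from every state and under every policy. Then the MDP is unichain and

$$z\le2Gt_0. \tag{3}$$

Indeed, the expected sum of $g-\lambda_u$ up to a restart solves Poisson's equation for $u$ and is bounded by $Gt_0$. Moreover, $h^*$ is unique up to a constant. To see this, let $h,h'$ be solutions and let $u$ be greedy for $h'$. Then $h-h'\le P_u(h-h')$, so $h-h'$ attains its maximum at every restart state. By symmetry it also attains its minimum there.

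The span of $\Phi$ is assumed to contain $\mathbf 1$, a variant that [11] allows. For $\psi\ge1$ put

$$\|h\|_{\infty,1/\psi}=\max_x\frac{|h(x)|}{\psi(x)},\qquad \beta(\psi)=\max_{x,a}\frac{(P_a\psi)(x)}{\psi(x)},\qquad \mathcal E(r,\psi)=(\pi^*\psi)\,\|h^*-\Phi r\|_{\infty,1/\psi}.$$

A *problem* is an MDP with a basis. It has *size* $B$, an integer at least 2, if the costs, the number of actions per state, the number of basis functions and $z$ are all at most $B$. Its *LP data* are the values $g(x,a)$, $\phi(x)$ and $(P_a\phi)(x)$ for all states, actions and basis functions $\phi$.

An *estimator* is a randomized algorithm that receives $B$ and the LP data, makes adaptive *queries*, and returns a number $\hat\lambda$. A query names any pair $(x,a)$ and returns an independent sample from $p_a(x,\cdot)$. An *informed* estimator also receives the vector $\pi^*$. Thus $\lambda_A^*$ is an uninformed estimator and $\lambda_L^*$ an informed one, and neither makes queries.

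An estimator has *factor $\Gamma$ at growth rate $\beta$* if

$$|\hat\lambda-\lambda^*|\le\Gamma\,\mathcal E(r,\psi)+1/B\quad\text{with probability at least }2/3 \tag{4}$$

for every problem of size $B$, every $\psi\ge1$ with $\beta(\psi)\le\beta$, and every $r$ with $\max\Phi r-\min\Phi r\le B$. It has *max-norm factor* $\Gamma$ if this is required only for $\psi=\mathbf 1$. The restriction on $r$ and the term $1/B$ leave room for sampling error, and they make lower bounds stronger.

Each lower bound below uses two problems, possibly random, for which (4) places $\hat\lambda$ in disjoint intervals. The two laws of $\hat\lambda$ must then be at total variation distance at least $1/3$.

## 3 Approximate linear programs with lookahead

The ordinary ALP has value $\lambda_A^*=\max_r\min_x(T\Phi r-\Phi r)(x)$. The smoothed ALP maximizes $\lambda-2\pi^*s$ subject to $T\Phi r-\Phi r+s\ge\lambda\mathbf 1$ and $s\ge0$, and $\lambda^*_L$ is an optimal $\lambda$. For an integer $k\ge1$, consider instead

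$$\begin{aligned}\text{LP}(k)\qquad \max_{r,v_1,\dots,v_k}\ &\ \tfrac1k\,\pi^*(v_k-\Phi r)\\ \text{s.t.}\ &\ T\Phi r\ge v_1,\quad Tv_{t-1}\ge v_t,\quad t=2,\dots,k.\end{aligned}$$

Since $T$ is monotone, its value is

$$\Lambda_k=\max_r f_k(\Phi r),\qquad f_k(h)=\tfrac1k\,\pi^*(T^kh-h).$$

In particular, $\Lambda_1$ is the optimal objective value of the smoothed ALP with the penalty 2 lowered to 1.

**Theorem 1** *For all $k\ge1$, $r$ and $\psi\ge1$,*

$$0\le\lambda^*-\Lambda_k\le\lambda^*-f_k(\Phi r)\le\frac{1+\beta(\psi)^k}{k}\,\mathcal E(r,\psi).$$

*If $\psi$ is in the span of $\Phi$, then also $\lambda^*-\Lambda_k\le\frac2k\mathcal E(r,\psi)$.*

**Proof.** For every $h$ we have $\pi^*(Th-h)\le\pi^*(g_{u^*}+P_{u^*}h-h)=\lambda^*$. Summing this over $h,Th,\dots,T^{k-1}h$ gives $f_k(h)\le\lambda^*$.

Let $\epsilon=\|h^*-\Phi r\|_{\infty,1/\psi}$. For $c\ge0$ we have $T(h-c\psi)\ge Th-c\beta(\psi)\psi$. By induction,

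$$T^k\Phi r\ge T^k(h^*-\epsilon\psi)\ge h^*+k\lambda^*\mathbf 1-\epsilon\beta(\psi)^k\psi.$$

Subtracting $\Phi r\le h^*+\epsilon\psi$ and applying $\pi^*$ proves the first claim.

For the second, $h=\Phi r+\epsilon\psi$ is in the span and satisfies $h^*\le h\le h^*+2\epsilon\psi$. Hence $T^kh-h\ge k\lambda^*\mathbf 1-2\epsilon\psi$. ■

For $\beta>1$, the best depth gives the factor $C(\beta)=\min_k(1+\beta^k)/k$. The expression being minimized is convex in $k$. Comparing $k=1$ with $k=2$ therefore shows that $C(\beta)=1+\beta$ exactly when $\beta\ge1+\sqrt2$. As $\beta\downarrow1$,

$$C(\beta)/\ln\beta\to\min_{t>0}(1+e^t)/t\approx3.59.$$

LP(1) needs only the LP data and $\pi^*$. For larger $k$, sampling is enough, as the Appendix shows.

**Lemma 1** *There is an informed estimator with $(kB)^{O(k)}$ queries that, on every problem of size $B$ and with probability at least $2/3$, is within $1/B$ of $\max\{f_k(\Phi r):\|\Phi r\|_\infty\le B\}$.*

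## 4 A matching lower bound

We construct two MDPs, $M_0$ and $M_1$. Time is divided into rounds. At each step the controller either pays one unit or defers the payment. Deferred payments are forgiven in $M_0$. In $M_1$ they are billed, with a little interest, at the end of the following round.

The controller also guesses a bit at each step. After too many wrong guesses in a round, the bill is replaced by a fixed fine. A policy may depend on the bits, since they are part of the state. An estimator will be unable to read them, so it sees fines in place of the bills that would separate the two MDPs.

Let $D\ge8$ be a multiple of 4 and let $\xi\in(0,1/(8D)]$ be rational. Put

$$L=D/4,\qquad\rho=1+2/D,\qquad\gamma=(1-1/D)\rho,$$

so that $1<\gamma<\rho$. The states of $M_\omega$, $\omega\in\{0,1\}$, will be called *types*. A type is $y=(j,i,b,d,q)$, where

- $j\in\{0,\dots,D\}$ is the position in the round;
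- $i\in\{0,\dots,L\}$ counts wrong guesses;
- $b\in\{0,1\}$ is the current bit;
- $d\in\{0,\dots,j\}$ is the debt from this round;
- $q\in\{0,\dots,D+1\}$ is the debt from the previous round.

An action is a pair $(e,\sigma)\in\{0,1\}^2$, consisting of a guess and a payment. It costs $\sigma+F(i,q)1_{\{j=D\}}$, where

$$F(i,q)=\rho q+i/D^2\quad(i<L),\qquad F(L,q)=2D.$$

The function $F$ is strictly increasing in $i$.

Let $d'=d+\omega(1-\sigma)$ and let $b'$ be a fresh uniform bit. The transitions are as follows.

- If $j<D$, the next type is $(j+1,i',b',d',q)$, where $i'=\min\{i+1_{\{e\ne b\}},L\}$.
- If $j=D$, then with probability $1-1/D$ there is a *rollover* to $(0,0,b',0,d')$. Otherwise there is a restart. A restart leads to $(0,0,b',0,0)$ with probability $1-\xi$ and to a uniformly drawn type with probability $\xi$.

The basis is the single function $\mathbf 1$.

**Lemma 2** *(a) The MDPs $M_0$ and $M_1$ have a common $h^*$ with values in $[0,4D]$. All optimal policies of both have the same stationary distribution $\pi$, which is positive and rational. The optimal average cost of $M_\omega$ is $\kappa+\omega$, where $\kappa$ does not depend on $\omega$.*

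*(b) Let $\beta>1$. If $D$ is large enough, and $\xi$ is then small enough, each $M_\omega$ has a constant $r_\omega$ and a weight function $\psi_\omega\ge1$ with $\beta(\psi_\omega)\le\beta$ and*

$$\mathcal E(r_\omega,\psi_\omega)\le\omega\,\frac{1+2/D}{C(\beta)}+\frac2D .$$

**Proof.** (a) Let $f=F(i,q)+\gamma d$, and let a bar denote the uniform average over types. Define

$$h=f+\kappa j,\qquad \kappa=\frac{\xi\bar f}{D(D+1)-\xi\bar j},$$

so that $\kappa(D+1)=\xi\bar h/D$. Since $0\le f\le3D+1$, we have $0\le\kappa D\le4\xi$ and $0\le h\le4D$.

When $j=D$, the expected next value of $h$ is

$$(1-1/D)\rho d'+\xi\bar h/D=\gamma d'+\kappa(D+1).$$

Setting $i'=i$ in that case, we obtain for every type and action

$$g+P_ah-h=\kappa+\sigma+\gamma\omega(1-\sigma)+F(i',q)-F(i,q).$$

Because $\gamma>1$, the minimum over actions is $\kappa+\omega$. It is attained exactly when $\sigma=\omega$ and $i'=i$. Thus $h$ solves Bellman's equation in both MDPs.

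Every policy is irreducible, so the optimal policies are those that always attain the minimum. In both MDPs they have $i'=i$ and $d'=d$. They therefore share one irreducible rational transition matrix.

(b) Let $\epsilon=\rho/C(\beta)$. The definition of $C(\beta)$ gives $\rho t\le\epsilon(1+\beta^t)$ for every integer $t\ge0$. Hence

$$|\rho q+\gamma d-\epsilon|\le\epsilon\beta^{d+q}.$$

The remainder $h-\rho q-\gamma d$ lies in $[0,1/D]$ when $i<L$ and in $[0,2D+1]$ when $i=L$. Take $D$ so large that $\beta^L\ge D(2D+1)$. The remainder is then always at most $\beta^i/D$. Consequently $|h-\omega\epsilon|\le w_\omega$, where

$$w_0=\rho(d+q)+\beta^i/D,\qquad w_1=\epsilon\beta^{d+q}+\beta^i/D.$$

Let $W$ be the largest value of $w_0$ and $w_1$. It does not depend on $\xi$, so we may choose $\xi$ with

$$\xi W\le(\beta-1)/D,\qquad 2(D+1)\xi W\le1/D.$$

We claim that $P_aw_\omega\le\beta w_\omega$ in $M_\omega$. When $j<D$, this holds because $i$ rises by at most 1 and $d+q$ by at most $\omega$. When $j=D$ and there is no uniform draw, $i$ becomes 0 and $d+q$ again rises by at most $\omega$. So the first term of $w_\omega$ grows by a factor of at most $\beta$, and the second becomes $1/D$. A uniform draw contributes at most $\xi W$ to the expectation. Since $1/D+\xi W\le\beta/D$, the claim follows.

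Under an optimal policy, any $2(D+1)$ consecutive transitions without a uniform draw include two ends of rounds. They therefore finish with $i=d=q=0$. Thus $\pi$ gives mass at most $2(D+1)\xi$ to all other types, and

$$\pi w_\omega\le\omega\epsilon+2/D.$$

Take $r_\omega=\omega\epsilon$ and $\psi_\omega=Dw_\omega$. ■

Next we hide the types. Choose $n$ so that every $n\pi(y)$ is an integer. A *labeling* $\tau$ assigns types to the states $1,\dots,n$, giving type $y$ to exactly $n\pi(y)$ of them. Let $M_\omega^\tau$ be the MDP in which each state has the costs of its type and

$$p_a(x,x')=\frac{p_a(\tau(x),\tau(x'))}{n\,\pi(\tau(x'))}.$$

The operators $P_a$ act on functions of the type as before, so the solution of Bellman's equation and the bounds of Lemma 2 carry over. The optimal stationary distribution is now uniform. By (3), $z\le2(2D+1)D(D+1)\le5D^3$, so the problem has size $5D^3$.

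Call $F(i,q)1_{\{j=D\}}$ the *charge* of a type. Fix the charges of all states according to one labeling. Then draw $\tau$ uniformly from the labelings that produce these charges. The LP data and $\pi^*$ now depend on neither $\tau$ nor $\omega$. The following lemma is proved in the Appendix.

**Lemma 3** *Let $n$ be sufficiently large, given $D$ and $\xi$. If an algorithm receives the LP data and $\pi^*$ and makes at most $e^{D/8}/4$ queries, then the laws of its output on $M_0^\tau$ and $M_1^\tau$ are at total variation distance less than $1/3$.*

**Theorem 2** *Fix $\beta>1$.*

*(a) There is an informed estimator with factor $C(\beta)$ at growth rate $\beta$ whose number of queries is polynomial in $B$. If $\beta\ge1+\sqrt2$, no queries are needed.*

*(b) If $\Gamma<C(\beta)$, every informed estimator with factor $\Gamma$ at growth rate $\beta$ needs $\exp(\Omega(B^{1/3}))$ queries as $B\to\infty$. This holds even for problems with four actions, one basis function and uniform $\pi^*$.*

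**Proof.** (a) Apply Lemma 1 and Theorem 1 with the minimizing $k$. Adding a constant to $h$ does not change $f_k(h)$, so the maximum in Lemma 1 covers every $r$ allowed in (4). When $k=1$, return $\Lambda_1$.

(b) Let $D$ be the largest multiple of 4 with $5D^3\le B$. For every $\tau$, condition (4) and Lemma 2 place $\hat\lambda$ in an interval centered at $\kappa+\omega$. The two radii sum to at most

$$\Gamma\left(\frac{1+2/D}{C(\beta)}+\frac4D\right)+\frac2B,$$

which tends to $\Gamma/C(\beta)<1$. The intervals are therefore disjoint for large $B$. By Lemma 3, more than $e^{D/8}/4$ queries are needed. ■

The two bounds meet for a simple reason. An error that starts at $-\epsilon$ and rises at rate $\Delta$ stays below $\epsilon\beta^k$ at every time $k$ exactly when $\Delta\le\epsilon C(\beta)$. Lookahead detects any faster rise, and the debt in $M_1$ rises at essentially this rate.

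In the max-norm, Theorem 1 and Lemma 1 give informed estimators every positive factor $\Gamma$, using depth $\lceil2/\Gamma\rceil$. A cost exponential in $1/\Gamma$ cannot be avoided. For small $\Gamma$, take the largest admissible $D\le1/(8\Gamma)$. Both best fit errors are at most $2D$, so the intervals in (4) are disjoint, and Lemma 3 forces $\exp(\Omega(1/\Gamma))$ queries whenever $B\ge5D^3$.

For the performance of a policy, no factor is possible.

**Corollary 1** *Fix $\beta>1$ and $\Gamma<\infty$. Suppose that an algorithm with the access of an informed estimator returns a stationary policy $u$ such that $\hat\lambda=\lambda_u$ satisfies (4) at growth rate $\beta$. Then it needs $\exp(\Omega(B^{1/3}))$ queries.*

**Proof.** Choose $D$ as in Theorem 2. For large $B$, on $M_0^\tau$ we have $\lambda_u\le\kappa+1/4$ with probability at least $2/3$. On $M_1^\tau$ we always have $\lambda_u\ge\kappa+1$.

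The mean cost of a simulated run of $u$ of length $8B$ has bias at most $1/8$. Averaging $O(B^2)$ runs therefore estimates $\lambda_u$ within $1/4$ with probability $0.99$. This estimate falls below $\kappa+5/8$ with probability at least $0.65$ when $\omega=0$, and at most $0.01$ when $\omega=1$. Only $O(B^3)$ queries were added, so Lemma 3 gives the result. ■

## 5 Bounds without the optimal stationary distribution

Both examples in this section use a binary tree of depth $D$. Each internal node is a state with two actions of cost zero, leading to its children. Each leaf is replaced by a copy of a small *gadget*, entered at a designated state.

Every transition is overridden, with probability $p=D^{-5}$, by a restart at the root. Put $\alpha=1-p$, and let $J$ be the optimal $\alpha$-discounted cost-to-go without restarts. Substitution in Bellman's equation shows, as in [3], that

$$h^*=J,\qquad\lambda^*=pJ(\text{root}).$$

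The states are divided into *levels*. Each depth of the tree is a level. The gadget is also divided into levels, and these are shared by all copies. The gadget has a *plain* and a *special* wiring. They have the same costs, and they differ only in which state of a given level and copy an action leads to.

In the MDP $\mathcal N$ all copies are plain. In $\mathcal N_\theta$ only the copy at leaf $\theta$ is special. The states of that copy and of the path to it are called *marked*.

Let $\mu=D^{-4}$. Give each node of the tree, including each leaf, a unit vector, so that distinct vectors have inner product at most $\mu$ in absolute value. By Hoeffding's inequality, random sign vectors of dimension $O(D/\mu^2)$ suffice. Let $v(x)$ be the vector of the node or copy containing $x$.

For each level $l$, the basis contains its indicator $1_l$ and the coordinates of $1_lv$. Each level meets exactly one marked node or copy, whose vector we call $v_l$. The function equal to $a_l+b_l\langle v(x),v_l\rangle$ on each level $l$ lies in the span. Hence

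$$\text{any function equal to }a_l+b_l1_{\{\text{marked}\}}\text{ on each level }l\text{ is within }\mu\max_l|b_l|\text{ of the span.} \tag{5}$$

There will be at most $2D$ levels, costs at most $4D$, and fits of magnitude $O(D^5)$. By (3), we may therefore take $D=\Theta(B^{1/10})$.

**Lemma 4** *For an uninformed estimator with at most $2^D/4$ queries, there is a leaf $\theta$ such that its output laws on $\mathcal N$ and $\mathcal N_\theta$ are at total variation distance at most $1/4$.*

**Proof.** States in the same level and copy have equal basis values, so all these MDPs have the same LP data. On $\mathcal N$, some copy $\theta$ is queried with probability at most $1/4$. The runs on $\mathcal N$ and $\mathcal N_\theta$ can be coupled to agree until that happens. ■

**Theorem 3** *Among uninformed estimators, max-norm factor 1 is attained without queries, and any fixed smaller factor needs $\exp(\Omega(B^{1/10}))$ queries. If the event in (4) must also include $\hat\lambda\le\lambda^*+1/B$, the same statements hold with 2 in place of 1.*

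**Proof.** Let $\epsilon=\min_r\|h^*-\Phi r\|_\infty$ and $\lambda_U=\inf_r\max_x(T\Phi r-\Phi r)(x)$. The standard bounds [9, Theorem 8.4.1] give $\lambda_A^*\le\lambda^*\le\lambda_U$. Evaluating at the best fit shows that both are within $2\epsilon$ of $\lambda^*$. Their midpoint has factor 1, and $\lambda_A^*$ is a lower bound with factor 2.

For the converse, use a gadget with one level $\{U,V\}$, entered at $U$. State $U$ has one action, of cost 0. State $V$ has an action of cost 1. Both of these actions lead to $V$ in the plain wiring and to $U$ in the special wiring. State $V$ also has an exit to the root, of cost $H=D+2$.

In $\mathcal N$,

$$J(V)=1/p,\qquad J(U)=\alpha/p,\qquad J=\alpha^{D+1-j}/p\ \text{ at depth }j.$$

The exit does not improve on this, since $H+\alpha^{D+2}/p\ge1/p$. Thus $\lambda^*=\alpha^{D+1}$. Since $J(V)-J(U)=1$, we have $\epsilon\le1/2$.

In $\mathcal N_\theta$, $J$ vanishes at marked states, except that $J(V)=1$ in the special copy. At unmarked states,

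$$J(V)=H,\qquad J(U)=\alpha H,\qquad J=\alpha^{D+1-j}H\ \text{ at depth }j.$$

Here the exit is optimal because $pH\le1$. Thus $\lambda^*=0$. The two values in any copy differ by at most 1, so (5) gives $\epsilon\le1/2+\mu H$.

As $D\to\infty$, the gap between the average costs tends to 1 and both error bounds tend to $1/2$. For $\Gamma<1$, the intervals in (4) are eventually disjoint. A one-sided estimate must be at most $1/B$ on $\mathcal N_\theta$ and at least $\alpha^{D+1}-\Gamma/2-1/B$ on $\mathcal N$. For $\Gamma<2$, these ranges are eventually disjoint. Lemma 4 completes the proof. ■

Thus the ordinary ALP already has the best factor among lower bounds. The midpoint estimate requires a nonconvex minimization, and we make no claim about its running time.

**Theorem 4** *Fix $\beta>1$ and $\Gamma<\infty$. Every uninformed estimator with factor $\Gamma$ at growth rate $\beta$ needs $\exp(\Omega(B^{1/10}))$ queries. This holds even if (4) is required for just one $\psi$, which is given to the estimator and lies in the span of $\Phi$.*

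**Proof.** Let $m=\lceil2\log_\beta D\rceil$, $R=\beta^m\in[D^2,\beta D^2]$ and $H=4D$. Take $D$ large enough that $2m<D$. The gadget has levels $\{U_t,V_t\}$ for $t=0,\dots,2m$, and is entered at $U_0$. Each of its states has one action.

- For $t<2m$, state $U_t$ moves to level $t+1$ at no cost.
- State $V_t$ moves to level $\min\{t+1,m\}$ at no cost.
- State $U_{2m}$ moves to the root at cost $H$.

Moves within the gadget land on the $U$ state in the plain wiring and on the $V$ state in the special wiring. The root has an additional action that stays there at cost 1.

Put $\psi=1$ on the tree and $\psi=\beta^t$ on gadget level $t$. This function is in the span, and $\beta(\psi)\le\beta$. Let $s(x)<2D$ be the number of steps from $x$ to a state $U_{2m}$ under the plain wiring, without restarts or stays.

In $\mathcal N$, we have $J(\text{root})=1/p$ and $J(x)=\alpha^{s(x)}(H+\alpha/p)$ elsewhere. Staying at the root is strictly optimal because, with $s=D+2m$,

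$$\alpha^s(H+\alpha/p)\ge\alpha^sH+1/p-(s+1)>1/p.$$

Hence $\lambda^*=1$ and $\pi^*\psi=1$. The function $J$ is constant on each level except the gadget levels $t\ge m$. On those, $s(x)$ varies by at most $m+1$, so $J$ varies by at most $2(m+1)$, while $\psi\ge R$. Some fit therefore has $\mathcal E\le2(m+1)/R$.

In $\mathcal N_\theta$, we have $J(x)=\alpha^{s(x)}H$ at unmarked states. At marked states $J$ vanishes, except for the value $H$ at $U_{2m}$. Hence $\lambda^*=0$. From the root, an optimal policy visits only the marked path and $U_0,V_1,\dots,V_m$, so $\pi^*\psi\le R$.

Approximate $H1_{\{\text{unmarked}\}}$ using (5). The result differs from $J$ by at most $\mu H+2DpH=3\mu H$, except at the marked $U_{2m}$. There the difference is at most $2H$ and $\psi=R^2$. Therefore

$$\mathcal E\le\max\{3\mu HR,\ 2H/R\}=O(1/D).$$

Both values of $\mathcal E$ tend to zero, while the average costs differ by one. Apply Lemma 4. ■

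## 6 Relation to other bounds

Theorems 1, 2 and 4 account for the two unusual features of (2). The dependence on $\beta(\psi)$ is the price of serving all weight functions at once, the property that Desai et al. [4] emphasize for the smoothed ALP. If a suitable $\psi$ is known, it can be added to the basis, and Theorem 1 removes $\beta(\psi)$.

The use of $\pi^*$ cannot simply be dropped. Veatch observed that the Lyapunov argument of [2], which needs no such distribution, breaks down for average cost. Theorem 4 shows that no uninformed estimator with polynomially many queries recovers a bound of the form (2). It does not say that all of $\pi^*$ is needed. For example, the cost-shaping LP [3] works from a given weight function and a scalar penalty.

Veatch also asked for a performance bound obtained by vanishing discount. Corollary 1 excludes the direct analogue of (2). It leaves open bounds that involve the distribution of the computed policy, as his Theorem 3 does.

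The closest work on optimal factors that we know is Amortila et al. [1]. They determine, up to constants, the factors for estimating the discounted value function of a fixed policy from off-policy data. They also use indistinguishable pairs in which one member is representable. Our setting includes control and adaptive simulation, and the constants are exact.

Exponential lower bounds for planning with linear approximation appear in Du et al. [5] and Weisz et al. [12]. There the algorithm does not receive the complete LP data. With those data an exactly representable problem is solved by (1), so the difficulty has to be hidden in the approximation error. Section 5 takes the tree with nearly orthogonal features from [5] and adds gadgets that the LP data cannot distinguish. In Section 4, the rounds that test closeness to a hidden bit string resemble those in [12], and the hiding of types among many states follows constructions such as that of Foster et al. [6]. The new ingredient is the deferred debt. It makes $g$, $h^*$ and $\pi^*$ agree exactly, and it produces the constant $C(\beta)$.

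Our lower bounds use state spaces much larger than the query budget. They concern access through the LP data and forward simulation, and do not apply to methods that exploit further structure in the transition matrix. Like the smoothed ALP, LP($k$) is idealized in that it uses $\pi^*$.

## Appendix: Proof of Lemmas 1 and 3

**Proof of Lemma 1.** Let $\mathcal H=\{\Phi r:\|\Phi r\|_\infty\le B\}$, $W=(k+1)B$ and $m=9W^2B^3$. Draw $M$ independent states from $\pi^*$. From each, grow a tree of depth $k$ by sampling $m$ successors for every action at every node. This takes at most $2M(Bm)^k$ queries.

Fix $h\in\mathcal H$ and set $V_0=h$ at the leaves. At a node of height $t$ with state $x$, let $Q_a$ be $g(x,a)$ plus the average of $V_{t-1}$ over the children for action $a$. Set $V_t=\min_aQ_a$. All these values are bounded by $W$ in absolute value.

Let $\delta_t$ be the largest bias of $V_t$ as an estimate of $(T^th)(x)$. Each $Q_a$ has bias at most $\delta_{t-1}$ and variance at most $W^2/m$. Hence $E\max_a|Q_a-EQ_a|\le W\sqrt{B/m}$, and

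$$\delta_t\le\delta_{t-1}+W\sqrt{B/m}=\delta_{t-1}+1/(3B).$$

Let $\hat f(h)$ be the average of $(V_k-h)/k$ over the roots. It is an average of independent terms bounded by $3B$, and its mean is within $1/(3B)$ of $f_k(h)$.

The set $\mathcal H$ is a norm ball of dimension at most $B$. It therefore has a $1/(12B)$-net in the max-norm with at most $(1+24B^2)^B$ points. By Hoeffding's inequality, some $M=O(B^5\log B)$ puts $\hat f$ within $1/(3B)$ of its mean on the whole net, with probability at least $2/3$.

Both $\hat f$ and $f_k$ are 2-Lipschitz, so on this event $|\hat f-f_k|\le1/B$ throughout $\mathcal H$. Return $\max_{\mathcal H}\hat f$. This is an LP, since $\hat f$ is concave and piecewise linear. ■

**Proof of Lemma 3.** Let $N\le e^{D/8}/4$ bound the number of queries. It suffices to compare the transcripts of queries and answers, together with the algorithm's coins. Call a state *seen* once it has occurred in a query or an answer. At most $2N$ states are seen. Put $\eta=2N/(n\min_y\pi(y))$.

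We first remove the labeling. Condition on the transcript so far and on the types of the seen states. The likelihood of the transcript depends on $\tau$ only through these types. So $\tau$ is still uniform among the labelings consistent with them and with the charges. This has two consequences.

- Suppose the algorithm names an unseen state. The law of its type is within $\eta$, in total variation, of $\pi$ conditioned on its charge.
- The answer to a query $(x,a)$ has a type $y'$ drawn from $p_a(\tau(x),\cdot)$. The answer has already been seen with probability at most $\eta$. Otherwise, by symmetry, it is uniform among the unseen states with the charge of $y'$.

Define an ideal experiment $I_\omega$ as follows. A newly named state gets a type drawn exactly from $\pi$ conditioned on its charge. Each answer is a uniformly chosen unseen state with the charge of $y'$, and it is assigned type $y'$. The real and ideal experiments can be coupled to agree with probability at least $1-2N\eta$.

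In an ideal experiment the seen states form a forest, each answer being a child of the queried state. Call a node *late* if it was produced by a rollover, or if its parent is late and has $j<D$. Call all other nodes *early*. An early node is reached, within one round, from a newly named state or a restart. Its coordinates $(j,i,b,q)$, and hence its charge, are generated by rules that do not involve $\omega$. The same is true of the coordinates $(j,i,b)$ of a late node. A late node has charge 0 if $j<D$, and charge $2D$ if $j=D$ and $i=L$. Call the remaining case, a late node with $j=D$ and $i<L$, a *pass*.

Run $I_0$ and $I_1$ with the same random numbers. Reserve a separate sequence of independent uniform bits for late nodes, the $t$th bit being used if the $t$th answer is late. With the same numbers, run a third experiment $I$. It is like $I_0$, except that every late answer with $j=D$ is chosen among the unseen states of charge $2D$, whatever its type. By induction on the queries, all three transcripts agree unless $I$ contains a pass.

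In $I$, the reserved bits affect only the coordinates $b$ and $i$ of late nodes. These affect neither the states returned nor the transitions at the end of a round. So the transcript, the forest and the set of late nodes with $j=D$ are determined by the other random numbers. Condition on those numbers.

Each late node with $j=D$ has $D$ late ancestors in its round. The guesses made along this path are now fixed, while the ancestors' bits are independent and uniform. The number of wrong guesses is thus binomial with parameters $D$ and $1/2$. By Hoeffding's inequality, it is below $D/4$ with probability at most $e^{-D/8}$. A pass therefore occurs with probability at most $Ne^{-D/8}\le1/4$.

The two real experiments are at distance at most $1/4+4N\eta$, which is less than $1/3$ for large $n$. ■
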